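# THE HEAVY-TAILED BUDGET–TAIL FRONTIER BY TRUNCATION AND COUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bandit policy can make large regret less likely by accepting more regret on average. Anonymous (2026) determined the rate of this exchange for rewards with a bounded centered $(1+\varepsilon)$-th moment. We give a short proof of their theorem, under the same assumptions and with explicit constants. For achievability, we truncate rewards on a schedule whose total bias over all time is bounded. One maximal inequality then replaces phases, sample-size conditions, and median-of-means estimation. For the converse, we couple a deterministic instance with one that has rare large rewards, so no divergence calculation is needed. We also recover the guarantees of the original policy, Budget-Calibrated Robust Racing (BCRR).

## 1 INTRODUCTION

A few extreme rewards can lead a learner to abandon the best arm. Collecting more evidence before discarding an arm lowers this risk, but each extra pull of an inferior arm adds regret.

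Anonymous (2026) quantified the trade-off. Let $R$ be the minimax expected-regret scale, and fix the number of arms. With an expected-regret budget of order $\rho R$, the best worst-case probability that pseudo-regret exceeds $z$ is $\exp\{-\Theta(\rho(z/R)^{1/\varepsilon})\}$. This holds for $z$ between a multiple of the budget and a fraction of the horizon.

The difficulty is that one policy must serve all thresholds, while the usual robust estimators are tuned to one confidence level. The original proof retunes its estimator in dyadic phases, tracks which phases have enough samples, and sums their failure probabilities. We ask:

*Can one running sum per arm provide all the required confidence levels?*

It can. We reprove the frontier, which consists of Theorems 2–4 of Anonymous (2026), with three simplifications.

**Truncation with bounded total bias.** We ignore an arm's $n$th reward if its magnitude exceeds a level proportional to $n^{1/\varepsilon}$. The biases over all $n$ sum to a constant multiple of the per-arm budget. A single maximal inequality therefore controls an entire initial segment of the running sum (Section 5).

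**A converse by coupling.** We start from an instance with deterministic rewards and give one rarely pulled arm an occasional large payoff. Until that payoff appears, the policy behaves exactly as before. The lower bound comes from the probability that it has not appeared (Section 4).

**One inequality for the regret.** A cap on the cost of each arm's first $x$ pulls bounds the total regret in one line. This also applies to BCRR, so the upper bounds are proved for the policy named in the original statements as well.

## 2 Related Work

The frontier is due to Anonymous (2026), and theirs is the only earlier proof that we know. Appendix D compares the two arguments.

**Regret tails and elimination.** Elimination by comparing cumulative sums goes back to Paulson (1964). A fixed margin between sums amounts to a radius of order $1/n$ for means. Simchi-Levi et al. (2022; 2023) used such radii to control regret tails under light-tailed rewards, and Lee & Oh (2026) sharpened their bounds. From Anonymous (2026) we keep the heavy-tailed calibration of this radius and its confidence exponent. We also keep their plan of requiring accuracy only up to a sample size determined by the threshold.

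**Truncated sums.** Bubeck et al. (2013, Lemma 1) truncate the $n$th observation at a level proportional to $(n/\log(1/\delta))^{1/(1+\varepsilon)}$, for a prescribed failure probability $\delta$. We use their split into bias and fluctuation, with a different schedule that does not involve $\delta$. We sum the biases inside the expectation, a device from the classical proof of the strong law of Marcinkiewicz & Zygmund (1937).

**Lower bounds from rare rewards.** Turning an expected-regret budget into a tail bound through a rarely pulled arm is standard (Lattimore & Szepesvári, 2020, Theorem 17.1). Rare large rewards drive the bandit lower bounds of Bubeck et al. (2013), Genalti et al. (2024), and Anonymous (2026). Our coupling adapts the all-zero-sample argument for mean estimation in Devroye et al. (2016, Theorem 3.1).

## 3 Problem Formulation and Scales

Throughout, $T\ge K\ge2$, $v\ge1$, $\varepsilon\in(0,1]$, and $p=1+\varepsilon$. These parameters are known to the policy.

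**Assumption 1** (Finite centered moment). *The instance $\nu=(\nu_1,\dots,\nu_K)$ lies in the class $\mathcal H$ defined by $\mu_i:=\mathbb E_{\nu_i}Y\in[0,1]$ and $\mathbb E_{\nu_i}|Y-\mu_i|^p\le v$ for every $i$.*

We draw independent rewards $Y_{i,n}\sim\nu_i$ in advance, and the $n$th pull of arm $i$ reveals $Y_{i,n}$. A policy may use an independent random seed. Fix an optimal arm $\star$, put $\Delta_i=\mu_\star-\mu_i\in[0,1]$, and let $N_i$ count the pulls of arm $i$ in $T$ rounds. The pseudo-regret and the minimax scale are

$$\mathsf{Reg}_T=\sum_{i=1}^K N_i\Delta_i,\qquad R=(vTK^\varepsilon)^{1/p}.$$

Since $R/K=(vT/R)^{1/\varepsilon}$, every $z>0$ satisfies

$$\frac1K\Big(\frac z{vT}\Big)^{1/\varepsilon}=\frac1R\Big(\frac zR\Big)^{1/\varepsilon}.\tag{1}$$

For a budget multiplier $\rho\ge1$ and real $x>0$, define the per-arm budget, the truncation level, and the confidence exponent by

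$$b=\frac{\rho R}{K}\ge1,\qquad h(x)=\Big(\frac{vx}{b}\Big)^{1/\varepsilon},\qquad u(x)=\frac b{h(x)}.$$

## 4 The Budget–Tail Frontier

The upper bounds cover two policies. Set $C=74$ for the truncated race of Section 5. Set $C=72(\tau+2)$ for BCRR with parameter $\tau>2$, which is recalled in Appendix C.

**Theorem 1** (Pseudo-regret tail). *For either policy, every $\rho\ge1$, and every $y>0$,*

$$\sup_{\nu\in\mathcal H}\mathbb P_\nu(\mathsf{Reg}_T>C\rho R+y)\le2K\exp\Big\{-\rho\Big(\frac y{CR}\Big)^{1/\varepsilon}\Big\}.$$

**Theorem 2** (Expected regret). *For either policy and every $\rho\ge1$,*

$$\sup_{\nu\in\mathcal H}\mathbb E_\nu\mathsf{Reg}_T\le C\rho R+CR\rho^{-\varepsilon}\big[1+\log^\varepsilon(2K)\big].$$

Appendix A proves both bounds, with one step for BCRR supplied in Appendix C. No policy with a comparable budget has an exponent of larger order.

**Theorem 3** (Converse). *Suppose a policy satisfies $\sup_{\nu\in\mathcal H}\mathbb E_\nu\mathsf{Reg}_T\le B$, where $B\ge R$. Then, for every $z\in[2B,T/8]$,*

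$$\sup_{\nu\in\mathcal H}\mathbb P_\nu(\mathsf{Reg}_T>z)\ge\exp\Big\{-24\,\frac BR\Big(\frac{8z}R\Big)^{1/\varepsilon}\Big\}.$$

**Proof intuition.** Suppose one arm always pays $\Delta\asymp z/T$ and the rest pay zero. The budget limits some zero arm to about $B/(K\Delta)$ pulls. That arm would be optimal if it occasionally paid an amount of order $(v/\Delta)^{1/\varepsilon}$, and so few pulls may miss every such payment. Appendix B gives the proof.

**Recovering the original statements.** Theorems 1–3 imply Theorems 2–4 of Anonymous (2026). In their notation, take $C_{\varepsilon,\tau}=C$ and $c_{\varepsilon,\tau}=C^{-1/\varepsilon}$ for the upper bounds. Take $C_\varepsilon=24\cdot8^{1/\varepsilon}$ and $c_\varepsilon=1/8$ for the converse.

**Matching the exponents.** For $z\ge2C\rho R$, Theorem 1 bounds $\mathbb P_\nu(\mathsf{Reg}_T>z)$ by $2K\exp\{-\rho(z/(2CR))^{1/\varepsilon}\}$. For fixed $K$ and $\varepsilon$, Theorem 2 allows $B\asymp\rho R$ in Theorem 3. The two exponents then agree up to constants on their common range.

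## 5 Truncated Racing

The policy keeps one score per arm:

$$S_{i,n}=\sum_{k=1}^nY_{i,k}\,\mathbf 1\{|Y_{i,k}|\le h(k)\}.$$

**Algorithm 1** (Truncated race). Start with every arm active. In pass $n=1,2,\dots$, do the following, stopping as soon as $T$ pulls have been made.

1. Pull each active arm once and update its score to $S_{i,n}$.
2. Remove each arm whose score is more than $18b$ below the highest active score.

**Choice of the truncation level.** A reward of magnitude $r$ would be ignored at no more than $br^\varepsilon/v$ positions in the sequence. Its total contribution to the bias is thus at most $br^p/v$, which the moment assumption controls. Bounding the bias separately at each position would instead give a harmonic series and lose a logarithm.

**Proposition 1** (Score accuracy). *For every $\nu\in\mathcal H$, arm $i$, and real $x>0$,*

$$\mathbb P_\nu\big(|S_{i,n}-n\mu_i|>9b\text{ for some }n\le x\big)\le2e^{-u(x)}.$$

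The score does not depend on $x$, so the analysis may choose $x$ to suit the regret threshold.

**Cost of the early pulls.** While the scores are accurate, an arm is removed before it has cost much more than $b$. BCRR has the same property, and the upper bounds use nothing else about either policy.

**Proposition 2** (Early cost). *Let $\nu\in\mathcal H$ and $0<x\le T/K$. Under either policy, with probability at least $1-2Ke^{-u(x)}$,*

$$\Delta_i\min\{N_i,x\}\le Cb/2\qquad\text{for every arm }i.\tag{2}$$

## 6 Conclusion and Limitations

The frontier follows from a summable truncation bias, one maximal inequality, and a coupling. As in the original theorem, the moment parameters must be known, and the prefactor $K$ leaves a logarithmic term in the expected regret when $K$ grows. We have not revisited the original paper's further results on realized shortfall, unknown horizons, or instance-dependent regret.

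---

Appendices A and B form a complete proof of the frontier. Appendix C is needed only to show that BCRR also attains it.

# A Proofs of the Upper Bounds

## A.1 Score accuracy

We use Doob's inequality: a nonnegative submartingale $(Z_n)$ satisfies $\mathbb P(\max_{n\le m}Z_n\ge t)\le\mathbb EZ_m/t$ for $t>0$.

*Proof of Proposition 1.* Drop the arm index, and let $X_n=Y_n\mathbf 1\{|Y_n|\le h(n)\}$. By convexity, $\mathbb E|Y|^p\le2^\varepsilon(v+1)\le4v$.

The inequality $|Y|>h(k)$ is equivalent to $k<b|Y|^\varepsilon/v$. Hence, for every $n$,

$$|\mathbb ES_n-n\mu|\le\mathbb E\Big[|Y|\sum_{k\ge1}\mathbf 1\{|Y|>h(k)\}\Big]\le\frac bv\,\mathbb E|Y|^p\le4b.\tag{A.1}$$

Write $u=u(x)$ and let $\lambda=\pm1/h(x)$. For $n\le x$ we have $|\lambda X_n|\le1$. Since $e^t\le1+t+t^2\le1+t+|t|^p$ on $[-1,1]$, and $v|\lambda|^p=u/x$,

$$\mathbb Ee^{\lambda X_n}\le1+\lambda\mathbb EX_n+4v|\lambda|^p\le\exp\{\lambda\mathbb EX_n+4u/x\}.$$

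By independence, $e^{\lambda(S_n-\mathbb ES_n)}$ is a submartingale whose mean at $n=\lfloor x\rfloor$ is at most $e^{4u}$. It therefore reaches $e^{5u}$ by that time with probability at most $e^{-u}$.

Use both signs of $\lambda$. With probability at least $1-2e^{-u}$, we get $|S_n-\mathbb ES_n|\le5u\,h(x)=5b$ for all $n\le x$. Adding (A.1) finishes the proof. □

## A.2 Elimination

*Proof of Proposition 2 for the truncated race.* With probability at least $1-2Ke^{-u(x)}$, we have $|S_{i,n}-n\mu_i|\le9b$ for all $i$ and all $n\le x$. On this event,

$$S_{\star,n}-S_{i,n}\ge n\Delta_i-18b\qquad(n\le x).$$

So arm $\star$ survives every pass $n\le x$, and any arm $i$ that survives such a pass has $n\Delta_i\le36b$.

Given $i$, let $n\ge0$ be the largest integer strictly below $\min\{N_i,x\}$. Either $n=0$ or arm $i$ survived pass $n$. Thus

$$\Delta_i\min\{N_i,x\}\le(n+1)\Delta_i\le36b+1\le37b.\qquad\square$$

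## A.3 Tail bound

*Proof of Theorem 1.* Set $z=\rho R+y/C$ and $x=Tb/z$. Then $x\le T/K$, and (1) gives

$$u(x)=b\Big(\frac z{vT}\Big)^{1/\varepsilon}=\rho\Big(\frac zR\Big)^{1/\varepsilon}\ge\rho\Big(\frac y{CR}\Big)^{1/\varepsilon}.$$

Since $N_i\le(1+N_i/x)\min\{N_i,x\}$ and $\sum_iN_i=T$, event (2) implies

$$\mathsf{Reg}_T\le\frac{Cb}2\Big(K+\frac Tx\Big)=\frac C2(\rho R+z)\le C\rho R+y.$$

By Proposition 2, that event fails with probability at most $2Ke^{-u(x)}$. □

## A.4 Expected regret

*Proof of Theorem 2.* Let $W=\rho\big((\mathsf{Reg}_T-C\rho R)_+/(CR)\big)^{1/\varepsilon}$. Theorem 1 says that $\mathbb P(W>w)\le\min\{1,2Ke^{-w}\}$ for $w>0$. Integrating gives $\mathbb EW\le1+\log(2K)$.

Now $\mathsf{Reg}_T\le C\rho R+CR\rho^{-\varepsilon}W^\varepsilon$, and concavity gives $\mathbb EW^\varepsilon\le(1+\log(2K))^\varepsilon\le1+\log^\varepsilon(2K)$. □

# B Proof of the Converse

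*Proof of Theorem 3.* Using $2B\le z\le T/8$, set

$$\Delta=\frac{2z}T\le\frac14,\qquad n=\frac{4B}{K\Delta}\le\frac T2,\qquad H=\Big(\frac v{4\Delta}\Big)^{1/\varepsilon}\ge1,\qquad\theta=\frac{2\Delta}H\le\frac12.$$

In the first instance, arm 1 always pays $\Delta$ and every other arm always pays $0$. By the budget, some $j\ne1$ has $\mathbb EN_j\le B/((K-1)\Delta)\le n/2$. Markov's inequality shows that the event $G=\{N_j<n\text{ in the first instance}\}$ has probability at least $1/2$. This event depends only on the policy's seed.

The second instance changes only arm $j$, which now pays $H$ with probability $\theta$ and $0$ otherwise. Its mean is $2\Delta\le1$. Its centered $p$th moment is at most $\theta H^p+(\theta H)^p\le2\theta H^p=v$, so this instance also lies in $\mathcal H$.

Let $F$ be the event that the first $\lfloor n\rfloor$ rewards of the changed arm are zero. It is independent of $G$, and $\mathbb P(F)\ge(1-\theta)^n\ge e^{-2\theta n}$.

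Run the policy on both instances with the same seed. On $F\cap G$, induction on the round shows that the two runs have identical actions and rewards. The second run then makes more than $T/2$ pulls outside arm $j$, each costing at least $\Delta$. Its regret exceeds $\Delta T/2=z$.

Finally, (1) gives

$$\theta n=\frac{8B}K\Big(\frac{8z}{vT}\Big)^{1/\varepsilon}=8\,\frac BR\Big(\frac{8z}R\Big)^{1/\varepsilon}\ge1.$$

Hence $\mathbb P(F\cap G)\ge\frac12e^{-2\theta n}\ge e^{-3\theta n}$, as claimed. □

# C The Early-Cost Bound for BCRR

**The policy.** We recall BCRR with the explicit estimator and constants of Anonymous (2026). Their confidence parameter $\rho^{p/\varepsilon}(T/(Kn))^{1/\varepsilon}$ equals our $u(n)$. Put $A=(16\cdot18^\varepsilon)^{1/p}\le18$.

The checkpoints are the powers of two below $\lfloor T/K\rfloor$, followed by $\lfloor T/K\rfloor$ itself. At checkpoint $n$, every active arm is brought to $n$ pulls. The checkpoint is *valid* if $u(n)\le n/32$, and only then are arms compared.

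The estimate $\widehat\mu_{i,n}$ is the median of the means of $m=\lceil8u(n)\rceil$ disjoint blocks of size $\ell=\lfloor n/m\rfloor$, clipped to $[0,1]$. Arms more than $\tau Ab/n$ below the best active estimate are removed. After the last checkpoint, or once a single arm remains, an active arm is played until the end.

We use the inequality of von Bahr & Esseen (1965): independent centered variables satisfy $\mathbb E|\sum_k\xi_k|^p\le2\sum_k\mathbb E|\xi_k|^p$ for $1\le p\le2$. The proof begins with the usual median-of-means calculation, as in Bubeck et al. (2013) and Anonymous (2026).

*Proof of Proposition 2 for BCRR.* Let $n\le x$ be a valid power of two, and define $\widehat\mu_{i,n}$ for all arms from the rewards drawn in advance. Since $n\le T/K$, we have $u(n)\ge1$. So $m\le9u(n)\le n$ and $\ell\ge n/(18u(n))$. Each block mean has centered $p$th moment at most

$$2v\ell^{-\varepsilon}\le2\cdot18^\varepsilon\,v\,\big(u(n)/n\big)^\varepsilon=\tfrac18(Ab/n)^p.$$

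It thus errs by more than $Ab/n$ with probability at most $1/8$. The median can do so only if at least half the blocks do, and clipping does not increase its error. Therefore

$$\mathbb P(|\widehat\mu_{i,n}-\mu_i|>Ab/n)\le2^m8^{-m/2}\le e^{-u(n)}.$$

Halving $n$ at least doubles $u(n)$, and so raises it by at least one. Summed over all arms and all valid powers of two $n\le x$, these probabilities total at most $Ke^{-u(x)}\sum_{s\ge0}e^{-s}\le2Ke^{-u(x)}$.

Suppose none of these errors occurs. Since $\tau>2$, arm $\star$ is not removed at any power of two $n\le x$. Fix a suboptimal arm $i$ and put $k=\min\{N_i,x\}$. If $k\le64b$, then (2) is immediate.

Otherwise take the power of two $n\in[k/2,k)$. It is a checkpoint because $n<x\le T/K$. It is valid because $n>32b$ gives $h(n)\ge1$ and $u(n)\le b<n/32$. As $N_i>n$, arm $i$ survived the comparison with arm $\star$ there. Hence $\Delta_i\le(\tau+2)Ab/n$, and

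$$k\Delta_i\le2(\tau+2)Ab\le36(\tau+2)b=Cb/2.\qquad\square$$

# D Comparison with the Original Proof

| Step | Anonymous (2026) | Appendices A and B |
|---|---|---|
| Estimation | Retuned median of means, via von Bahr–Esseen and a binomial bound | One truncated sum and Doob's inequality |
| Uniformity in the sample size | Sum of failure probabilities over dyadic phases | Included in the same maximal inequality |
| Regret accounting | An elimination phase for each gap and a stopping phase for each threshold, with cases for invalid and capped phases | Inequality (2), summed over arms |
| Converse | Three spike distributions, a KL estimate, the adaptive chain rule, and binary KL inversion | One spike distribution and the probability of a run of zeros |

For BCRR, Appendix C keeps the original median-of-means estimate and dyadic sum, which come with that policy's design. The saving there is in the regret accounting.
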